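# Low Switching Cost Is Not Free in Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether an agent loses anything by rarely changing its policy is a basic question in reinforcement learning. Kong et al. (2021) considered function classes that contain all Bellman backups and whose eluder dimension and log-covering numbers are at most $d$. They obtained $\widetilde O(\mathrm{poly}(dH)\sqrt K)$ regret with $\widetilde O(\mathrm{poly}(dH))$ switches, over $K$ episodes of horizon $H$. We show that so few switches cannot, in general, match the best regret attainable on a given problem class. For every fixed $\gamma\in(0,1)$ and all large $K$, we construct a finite family of horizon-3 MDPs, known to the agent, that satisfies these assumptions with $d=\widetilde O(K^\gamma)$. An unrestricted agent has regret at most $\sqrt K$ on every member. Every agent with at most $K^{1-\gamma}$ switches has regret at least $K^{1/2+c\gamma^2}$ on some member, where $c>0$ is an absolute constant. This holds even with randomized policies and unlimited computation. The proof turns a recursively composed interactive proof into a stationary MDP.

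## 1. Introduction

Changing a policy is expensive in many applications of reinforcement learning (RL), and a large body of theory suggests that it is rarely necessary. Algorithms with $\sqrt K$ regret and polylogarithmically many switches in $K$ are known for tabular MDPs (Bai et al., 2019) and linear MDPs (Gao et al., 2021).

Kong et al. (2021) extended this to general function approximation (FA). Their agent sub-samples its data online and replans only when the sub-sample changes. Since the function class has complexity $d$, substantially new information arrives only $\widetilde O(\mathrm{poly}(dH))$ times.

Their theorem, like its successors, preserves a regret bound that is a worst case over all classes of complexity $d$. A particular class may allow much smaller regret, and an agent that switches rarely might miss it. Our question is *whether $\mathrm{poly}(d,H,\log K)$ switches always suffice to match the best unrestricted agent for the problem class at hand, up to logarithmic factors.*

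The answer is no. Almost $K$ switches can be necessary when $d$ is an arbitrarily small power of $K$, and using fewer costs a power of $K$ in regret.

The difficulty is that the unknown environment has a description far shorter than the number of switches we want to force. Most switches therefore cannot follow a significant discovery. Instead, we make the agent react to noise: it must perform a long walk in which each nearly uninformative observation determines the next action. The environment then has to check this walk, although it has no memory across episodes and no action is long enough to describe the walk.

We borrow tools from interactive proofs for this check. The agent commits to a long string by spending episodes on actions that encode it. The weak signals it receives serve as evidence for the commitment, and this evidence is a shorter string, so the process can be iterated. Finally, a tree of passwords makes it too expensive to see the verifier's questions before committing.

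The lower bound permits an arbitrary pre-planned sequence of policies between switches. It therefore covers batched and concurrent agents as well.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify a bit $b$ with the sign $(-1)^b$.

### 2.1. Episodic Markov Decision Process

An MDP $(\mathcal S,\mathcal A,P,r,H,s_1)$ has finite state and action sets, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, horizon $H$ and a fixed initial state $s_1$. In episode $k$ the agent executes a deterministic policy $\pi^k$, which it may have drawn at random. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

### 2.2. General Function Classes and Complexity Measures

Let $\mathcal F$ be a class of functions $\mathcal S\times\mathcal A\to[0,H+1]$. We use the assumption of Wang et al. (2020) and Kong et al. (2021).

**Assumption 1.** *For every $V:\mathcal S\to[0,H]$, the backup $r+PV$ belongs to $\mathcal F$.*

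The eluder dimension $\dim_E(\mathcal F,\epsilon)$ (Russo & Van Roy, 2013) is the largest length of a sequence of state-action pairs $z_1,z_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$ and every $k$, there are $f,f'\in\mathcal F$ with
$$\sum_{j<k}(f-f')(z_j)^2\le\epsilon'^2<(f-f')(z_k)^2 .$$
We write $\mathcal N(\mathcal F,\epsilon)$ for the sup-norm covering number. The covering number of the state-action space is at most $|\mathcal S\times\mathcal A|$.

### 2.3. Switching Cost

At the start of a *deployment*, the agent uses its data and private randomness to fix a list of policies for all remaining episodes. It follows the list until it decides, based on anything it has seen, to start a new deployment. We let $N_{\rm switch}$ be the number of deployments minus one.

Constant lists give the global switching cost of Kong et al. (2021), and lists of independent draws give randomized policies. A lower bound on $N_{\rm switch}$ applies to both.

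## 3. A Hard Family via Interactive Proofs

Fix $\gamma\in(0,1)$ and let $c_0$ be the absolute constant of Lemma 1. Set
$$E=\lceil c_0/\gamma\rceil,\quad I=2E+1,\quad g=\big\lfloor K^{1/(3I(E+c_0))}\big\rfloor,\quad N=g^{3I}.$$
All asymptotics are for $K\to\infty$ with $\gamma$ fixed. Thus $N^{E+c_0}\le K\le 2N^{E+c_0}$, and every fixed power of $\log K$ is $o(\sqrt g)$. Let $\mathbb F$ be a prime field with $K^3\le|\mathbb F|\le2K^3$. For $0\le i\le E$, put
$$C_i=g^{13}N^{E-i},\quad \varepsilon_i=\sqrt{g^{12}/C_i},\quad \rho=g^{12}N,\quad \mathcal U=[g^{22}\rho]\subset\mathbb F,\quad\alpha=g^{-4}.$$
Define widths $\omega_{-1}=g^{16}$ and $\omega_i=\omega_{i-1}\lceil\log_2|\mathbb F|\rceil+1\le g^{17}$.

### 3.1. Records and the Walk

A *record of level $i$* is a sequence $x=(x_t)_{t\in[C_i]}$ with $x_t\in\{0,1\}^{\omega_i}$. Each $x_t$ encodes a label $w_t\in\mathbb F^{\omega_{i-1}}$, in binary modulo $|\mathbb F|$, and a sign $y_t$.

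Level $i$ has a secret $g^{16}$-wise independent sign function $\chi_i$, given by a short key (Section A). The *score* of a record is $\sum_t y_t\chi_i(t,w_t)$. A record is *valid* if it is legal and has score at least $\varepsilon_iC_i/2$. At every level, legality will be a system of *separable* equations $\sum_t\varphi_t(x_t)=0$ over $\mathbb F$.

A record of level 0 is legal if, for all $t$,
$$w_t=W_t(y):=\sum_{j<t}y_j\,b_{t,j},$$
where the public vectors $b_{t,j}\in\mathbb F^{g^{16}}$ come from Lemma 4.

*Token oracle* 0 answers a query $(t,w)$ with a fresh random sign of mean $\varepsilon_0\chi_0(t,w)$. The honest agent queries $(t,W_t(y))$ and takes the answer as $y_t$, for $t=1,\dots,C_0$. This is the walk.

### 3.2. Compressing a Record

We define a protocol with $I$ rounds. After round $n$, an independent secret called *coin $n$* is to be revealed. For $i\in[E]$, rounds $2i-1$ and $2i$ reduce level $i-1$ to level $i$.

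Write $\omega=\omega_{i-1}$ and $L=C_{i-1}/\rho=C_i/g^{12}$. A *row* is an element of $(\mathbb F^\omega)^L$. A *curve* is a polynomial $z(X)$ of degree less than $\rho$ whose coefficients are rows. Indexing positions by $(j,l)\in[\rho]\times[L]$, we identify a curve with the array $(z(1),\dots,z(\rho))$. In particular, every record of level $i-1$ is a curve.

For a row $z$, let $\mathrm{RS}(z)$ list the values on $[C_i]$ of the $\mathbb F^\omega$-valued polynomial of degree less than $L$ that equals $z$ on $[L]$.

**Round $2i-1$.** Token oracle $i$ uses a secret uniform $u_i\in\mathcal U$ and a secret $g^{16}$-wise independent sign function $\mu_i$, the *mask*. A query is a position $t\in[C_i]$ and a table $a:\mathcal U\to\mathbb F^\omega$. The answer is a fresh sign of mean
$$\varepsilon_i\,\chi_i(t,a(u_i))\,\mu_i(t,a).$$
The honest agent, holding the curve $z$ of its record, queries $(t,a_t)$ for each $t$, where $a_t(u)=\mathrm{RS}(z(u))_t$. Token oracle 0 is also assigned to round 1.

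**Coin $2i-1$** consists of the key of $\chi_{i-1}$ and uniform $\xi\in\mathbb F^{\rho+1}$, $\zeta\in\mathbb F$. It determines three objects.

- The linear fingerprint $\mathrm{fp}(z)=(\sum_n z_n\xi_k^n)_{k\in[\rho+1]}$, where $z_n$ runs over the field entries of a row.
- The polynomial $\varphi^{\rm leg}=\sum_e\zeta^e\varphi^{(e)}$. Here the equations $\varphi^{(e)}=0$ are those of legality at level $i-1$, together with $b(1-b)=0$ for each bit $b$ of the record.
- The polynomial $\varphi^{\rm sc}$ that computes the score at level $i-1$.

Functions on $\{0,1\}^\omega$ are extended multilinearly, and the equations $b(1-b)=0$ are kept as written. Both polynomials are then separable, with summands of degree at most $\omega$. For such a polynomial and a row $z$, put
$$\varphi[X](z)=\sum_{j\in[\rho]}\sum_{l\in[L]}\mathrm{Lag}_j(X)\,\varphi_{(j,l)}(z_l),$$
where $\mathrm{Lag}_j$ are the Lagrange basis polynomials on $[\rho]$ and $z_l\in\mathbb F^\omega$. For a curve $z$ with array $x$,
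$$\deg\varphi[X](z(X))<\rho(\omega+1),\qquad\sum_{j\in[\rho]}\varphi[j](z(j))=\varphi(x).\tag{1}$$

**Round $2i$.** The agent sends a message $m_i=(p,q^{\rm leg},q^{\rm sc})$. Here $p$ is an $\mathbb F^{\rho+1}$-valued polynomial of degree less than $\rho$, and the $q$'s are scalar polynomials of degree less than $\rho(\omega+1)$. The honest choice is $p=\mathrm{fp}(z(X))$ and $q^\bullet=\varphi^\bullet[X](z(X))$ for $\bullet\in\{\mathrm{leg},\mathrm{sc}\}$. The verifier checks that, modulo $|\mathbb F|$,
$$\sum_{j\in[\rho]}q^{\rm leg}(j)=0,\qquad\sum_{j\in[\rho]}q^{\rm sc}(j)\in\mathbb Z\cap[\varepsilon_{i-1}C_{i-1}/2,\ C_{i-1}].\tag{2}$$

**Coin $2i$** consists of $u_i$ and the key of $\mu_i$. A record of level $i$ is legal if its labels equal $\mathrm{RS}(z')$ for a row $z'$ with
$$\mathrm{fp}(z')=p(u_i),\qquad\varphi^\bullet[u_i](z')=q^\bullet(u_i)\quad\text{for both }\bullet.\tag{3}$$
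These conditions are separable, since $z'=(w_1,\dots,w_L)$ and being a codeword is a linear condition. The honest agent takes $w_t=a_t(u_i)$, and takes $y_t$ to be its answer to $(t,a_t)$ multiplied by $\mu_i(t,a_t)$.

**Round $I$.** The agent sends a whole record of level $E$ as $m_{E+1}$. Coin $I$ is the key of $\chi_E$. The sequence $m=(m_1,\dots,m_{E+1})$ is *accepted* if (2) holds for all $i$ and $m_{E+1}$ is valid. Acceptance depends only on $m$ and the coins.

### 3.3. Enforcing the Order of Moves

Take a complete $g^3$-ary tree of depth $I$ and number its leaves $\lambda\in[N]$ from left to right. Each leaf carries an independent copy of the protocol. Let $\lambda(n)$ be the first leaf below the depth-$n$ ancestor of $\lambda$.

Let $n_c$ be the total bit length of the coins of one copy. Put $Q=g^3Nn_c$ and $\kappa=\lceil\log_2(2gNQ)\rceil$. The password $\mathrm{pw}_1\in\{0,1\}^\kappa$ is public, while $\mathrm{pw}_2,\dots,\mathrm{pw}_{N+1}$ are secret and uniform. Leaf $\lambda$ has three further kinds of oracle, each returning one bit.

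- **Coin oracle $n$.** On $(\mathrm{pw},j)$, it returns bit $j$ of coin $n$ if $\mathrm{pw}=\mathrm{pw}_{\lambda(n)}$, and 0 otherwise.
- **Pad oracle $i$**, for $i\in[E+1]$, which belongs to the round of $m_i$. On $(m_1,\dots,m_i,j)$ with $j\in[\kappa]$, it returns $\mathrm{pad}_i(m_{\le i},j)$. The function $\mathrm{pad}_i$ is secret and $Q$-wise independent.
- **Prize oracle.** On $(\mathrm{pw},c,m,j)$, it returns 0 unless $\mathrm{pw}=\mathrm{pw}_\lambda$ and $m$ would be accepted if the coins were $c$. In that case it returns
$$(\mathrm{pw}_{\lambda+1})_j\oplus\bigoplus_{i\in[E+1]}\mathrm{pad}_i(m_{\le i},j)\oplus J(c,m,j).$$
The secret function $J$ (Section A) vanishes when $c$ equals the true coins $c^*$. It is $Q$-wise independent on the remaining inputs.

Each oracle has a *quota*: $C_i$ for token oracle $i$, $n_c$ for coin oracles, and $\kappa$ for the others. Every query is independently *live* with probability
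$$\eta=g^2N\cdot\text{quota}/K .$$
A query that is not live returns $\bot$.

### 3.4. The MDPs

Let $\theta\in\Theta$ collect all secrets. The MDP $M_\theta$ has $H=3$.

1. In $s_1$, the agent selects a *port*. For a token or pad oracle of round $n$, a port names the oracle and a node $v$ of depth $n-1$. The next state is that oracle at a uniformly random leaf below $v$. Coin and prize oracles have one port for each leaf. One more port leads to the *arm state*.
2. In an oracle state, the action is a query and the next state is the answer, in $\{+,-,\bot\}$. In the arm state, the action is an arm in $\{0,1\}^\kappa$ and the next state is *win* or *lose*. Arm $\mathrm{pw}_{N+1}$ wins with probability $(1+\Delta)/2$, where $\Delta=g/\sqrt K$. Other arms win with probability $1/2$.
3. The reward is 1 in *win*, 0 in *lose*, and $1/2$ in $\{+,-,\bot\}$. These states lead to an absorbing state. All other rewards are zero.

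Actions are bit strings of a common length, and malformed ones are read as a default action. An episode has regret 0 if it pulls arm $\mathrm{pw}_{N+1}$, and $\Delta/2$ otherwise. Finally, let
$$\mathcal F=\{r+P_\theta V:\ \theta\in\Theta,\ V:\mathcal S\to[0,3]\}.$$

### 3.5. Theoretical Guarantee

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\gamma\in(0,1)$ and all $K\ge K_0(\gamma)$, the family $\{M_\theta\}$ has the following properties. All agents know the family but not $\theta$.*

*(a) Every $M_\theta$ satisfies Assumption 1, and for every $\epsilon\in(0,1]$,*
$$\dim_E(\mathcal F,\epsilon)\le K^\gamma,\quad\log\mathcal N(\mathcal F,\epsilon)\le K^\gamma\log(2/\epsilon),\quad\log|\mathcal S\times\mathcal A|\le K^\gamma .$$

*(b) One agent has $\mathrm{Regret}(K)\le\sqrt K$ with probability at least $1-1/K$ on every $M_\theta$.*

*(c) For every agent there is a $\theta$ on which, with probability at least $9/10$,*
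$$N_{\rm switch}>K^{1-\gamma}\qquad\text{or}\qquad\mathrm{Regret}(K)\ge K^{1/2+c\gamma^2}.$$

Let $d$ be the largest of the three complexity measures at scale $1/\mathrm{poly}(K)$. For any constant $C\ge1$, take $\gamma=1/(C+2)$. Then a budget of $(dH\log K)^C$ switches costs a factor $K^{\Omega(1/C^2)}$ in regret.

The loss cannot be much larger than a power of $d$. On the same family, Theorem 1 of Kong et al. (2021) gives regret $\widetilde O(K^{1/2+2\gamma})$ with $\widetilde O(K^{2\gamma})$ switches.

## 4. Conclusion

Bounded eluder dimension limits how often an agent learns something substantial. Theorem 1 shows that no polynomial in $d$, $H$ and $\log K$ bounds how often a near-optimal agent for a given family must react. Our family depends on $K$, has a large action set and is designed for the proof. It remains open to close the gap between the exponents $c\gamma^2$ and $2\gamma$, and to characterize the classes on which low switching cost is free.

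---

**Organization.** Section A gives the remaining definitions and the unrestricted agent. Section B discusses related work, and Section C sketches the lower bound. Section D proves parts (a) and (b). Section E analyzes agents with few switches, and Section F completes the proof of Theorem 1.

## A. Missing Definitions and Algorithms

**Keyed functions.** For $x\in\{0,1\}^n\cong\mathbb F_{2^n}$, view $\nu_D(x)=(1,x,\dots,x^{D-1})$ as a vector in $\mathbb F_2^{Dn}$. By the Vandermonde determinant, any $D$ distinct inputs give linearly independent vectors. So $x\mapsto\langle\mathrm{key},\nu_D(x)\rangle$ is $D$-wise independent for a uniform key. We realize $\chi_i$, $\mu_i$ and $\mathrm{pad}_i$ in this way.

With a secret uniform binary matrix $Z$ for each leaf, we set
$$J(c,m,j)=\big(\nu_{Q+1}(c)+\nu_{Q+1}(c^*)\big)^{\top}Z\,\nu_Q(m,j).$$
Tensor products of linearly independent families are linearly independent, so $J$ has the stated properties for every $c^*$.

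**Algorithm 1** Solve$(v)$, for a node $v$ of depth $n-1$

*Known on entry:* the password of the first leaf below $v$, and coins $1,\dots,n-1$ of all leaves below $v$.

1. If $v$ is a leaf $\lambda$, obtain the $\kappa$ prize bits for the true coins and the honest messages. Remove the pads, record $\mathrm{pw}_{\lambda+1}$, and return.
2. Use the ports at $v$ to play round $n$ honestly for every leaf below $v$. To send $m_i$, obtain the $\kappa$ bits $\mathrm{pad}_i(m_{\le i},\cdot)$.
3. For each child $v'$ from left to right, read coin $n$ of all leaves below $v'$ and call Solve$(v')$.

Every query is repeated until it is live, and visits to leaves that need no further answer are ignored. The agent runs Solve(root) and then pulls arm $\mathrm{pw}_{N+1}$ forever.

## B. Related Works and Comparisons

**Low Switching Cost.** Zhao et al. (2024) sharpen the regret and switching bounds of Kong et al. (2021). Xiong et al. (2023) extend logarithmic switching to a broad class defined by an eluder condition. These results bound regret in terms of complexity measures, so they are consistent with Theorem 1.

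**Lower Bounds on Adaptivity.** The lower bounds for linear bandits (Ruan et al., 2021) and linear MDPs (Gao et al., 2021) are polynomial in the dimension, the horizon and $\log K$. Other obstacles arise from adversarial losses (Dekel et al., 2014) or limited memory (Huang et al., 2026). For identification with noiseless tests, Ghuge et al. (2021) show that logarithmically many rounds in the number of scenarios lose a logarithmic factor. We know of no earlier lower bound under Assumption 1 that rules out every polynomial switching budget.

**Techniques.** Identity (1) is a step of sum-check (Lund et al., 1992), and the recursion follows proof composition (Arora & Safra, 1998). Encoding rows and opening one combination resembles Ligero (Ames et al., 2017). Using a fingerprint to select from a list resembles DEEP-FRI (Ben-Sasson et al., 2020).

The labels $W_t$ form a tree code (Schulman, 1996), and our count of dense prefixes is a form of list decoding for such codes (Braverman & Efremenko, 2014). The walk is suggested by the failure of martingale decoupling in $\ell_\infty$ (Garling, 1990). The prize oracle is a conditional disclosure of secrets (Gertner et al., 2000), and the password tree is inspired by nested scheduling (Canetti et al., 2001). Lemma 5 is a simple bounded-independence-plus-noise argument; compare Forbes & Kelley (2018). Our contribution is to implement commitments through noisy observations in a stationary MDP of small eluder dimension.

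## C. Proof Sketch

**Passwords.** To find the good arm, the agent must produce an accepted sequence at every leaf, in order.

**Timing.** The agent could wait for coin $n$ before playing round $n$. But a port at depth $n-1$ reaches the subtree currently being solved with probability at most $g^{-3}$. Hence some leaf receives almost all its queries before the corresponding coin is available.

**Soundness.** At that leaf, the early queries determine a short list of candidate records at each level. A valid candidate at level $i$ yields one at level $i-1$. At level 0, a valid candidate is a path whose signs correlate with the answers observed along it, and few switches cannot produce such a path.

## D. Complexity of the Family and the Upper Bound

**Lemma 1.** *For a sufficiently large absolute constant $c_0$, Theorem 1(a) holds. Moreover, every $\eta$ is at most 1, and each of the following is at most $K$: the number of field entries in a row, the number of equations in $\varphi^{\rm leg}$, and $2g^7|\mathcal U|$.*

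*Proof.* Call a quantity *small* if it is at most $N^{O(1)}$, with an absolute exponent. Since $g\le N$ and $\log K\le g$, the quantities $\rho$, $|\mathcal U|$, $\omega_i$ and $C_E$ are small. In turn, so are the lengths of token queries, messages and coins; then $Q$ and $2^\kappa$; and then the lengths of all other queries and keys. Hence $|\mathcal S|$, $\log|\mathcal A|$ and $\log|\Theta|$ are small. None of these exponents depends on $c_0$ or $E$.

Assumption 1 holds by definition of $\mathcal F$. Rounding $V$ to a grid gives $\mathcal N(\mathcal F,\epsilon)\le|\Theta|(1+3/\epsilon)^{|\mathcal S|}$.

For a state-action pair $z$, the reward and transition law are determined by a *type* and one bit $\beta_\theta(z)$. The type is the state, together with the port if the state is $s_1$. The bit is the sign of the token mean, the live answer, or the indicator of the good arm; elsewhere it is 0. The number of types is small.

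All the functions $\beta_\theta$ lie in one $\mathbb F_2$-space $\mathcal B$ of small dimension, which we take to contain the constants. It suffices to check this for each state.

- Token bits are linear combinations of the coordinates of $\nu(t,a)$ and $\nu(t,a(u))$, $u\in\mathcal U$, or of $\nu(t,w)$ at level 0.
- Pad bits are linear in $\nu(m_{\le i},j)$.
- Coin oracles and the arm state have a small number of queries.
- A prize bit is a public acceptance indicator, times one of $2^\kappa$ password indicators, times a linear combination of the indicators of $j$ and the coordinates of $\nu(m_{\le i},j)$ and $\nu(c)\otimes\nu(m,j)$.

Take an eluder sequence $z_1,z_2,\dots$, and let the two witnesses for $z_k$ come from $\theta$ and $\theta'$. Their difference at $z$ depends only on the triple $(\mathrm{type}(z),\beta_\theta(z),\beta_{\theta'}(z))$. So the triple at $z_k$ occurs at no earlier point. Its indicator is 1 at $z_k$ and 0 at $z_1,\dots,z_{k-1}$, which makes these indicators linearly independent over $\mathbb F_2$.

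Each indicator is a type indicator times a product of two elements of $\mathcal B$. The sequence therefore has length at most $\#\text{types}\cdot(\dim\mathcal B)^2$, which is small.

Choose $c_0$ above all the exponents involved. The claims follow from $N^{c_0}\le K^\gamma$ and $C_0=g^{13}N^E\le g^{13}K/N^{c_0}$. □

**Lemma 2.** *Algorithm 1 satisfies Theorem 1(b).*

*Proof.* Fix $\theta$. Honest records are legal. At level $i$, the honest score is a sum of $C_i$ independent signs of mean $\varepsilon_i$. By Hoeffding's inequality, it falls below $\varepsilon_iC_i/2$ with probability at most $e^{-g^{12}/8}$. If this never happens, then (1) implies (2), and all passwords are recovered.

Suppose a port serves $n$ leaves. In $\lceil4n\ln K/\eta\rceil$ uses, a given leaf receives no live query with probability at most $K^{-4}$. One such block is needed for each unit of quota. Summing over the ports of one oracle gives at most
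$$5N\cdot\text{quota}\cdot\ln K/\eta=5K\ln K/g^2$$
episodes. There are $O(E)$ oracles in a copy. By a union bound, with probability at least $1-1/K$ the agent learns $\mathrm{pw}_{N+1}$ within $K/g$ episodes. Its regret is then at most $\Delta K/(2g)\le\sqrt K$. □

## E. Properties of Agents with Few Switches

### E.1. Analysis and Propositions

Throughout this section, $\theta$ is uniform and the agent always has $N_{\rm switch}\le K^{1-\gamma}$. Since $\gamma(E+c_0)\ge c_0$,
$$K^{1-\gamma}\le2N^E\le\alpha C_0.\tag{4}$$

We work in the *null environment*, where all arms win with probability $1/2$. For the analysis, each arm pull is independently declared a live query guessing $\mathrm{pw}_{N+1}$, with probability $g^4/K$.

Let $T_1=0$. For $\lambda>1$, let $T_\lambda$ be the first episode in which a live query correctly guesses $\mathrm{pw}_\lambda$, or $\infty$ if there is none. For a leaf $\lambda$, put
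$$S_n=\min_{n'\ge n}T_{\lambda(n')},\qquad\text{so that}\qquad S_1\le\dots\le S_I=T_\lambda .$$
Before $S_n$, coins $n,\dots,I$ of this leaf affect observations only through its token oracles.

A live query to a token or pad oracle of round $n$ at this leaf, made in episode $k$, is *early* if $k<S_n$. It is *late* if $S_n\le k\le T_{\lambda+1}$.

**Proposition 1.** *With probability $1-o(1)$, the following holds for every $\lambda$ with $T_{\lambda+1}<\infty$. We have $T_\lambda<T_{\lambda+1}$, and some sequence accepted under the true coins of $\lambda$ has had each of its prefixes submitted in a live pad query at $\lambda$ before $T_{\lambda+1}$.*

**Proposition 2.** *There is a leaf $\lambda$ such that, with probability $1-o(1)$, each of its token and pad oracles receives*
$$\text{at most }g^3\cdot\text{quota live queries}\quad\text{and}\quad\text{at most quota}/\sqrt g\text{ late queries}.\tag{5}$$

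**Proposition 3.** *Uniformly over leaves $\lambda$, the following event has probability $o(1)$: (5) holds, $T_\lambda\le T_{\lambda+1}$, and some accepted sequence has each of its prefixes submitted in an early pad query.*

### E.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The expected number of live queries outside the token oracles is at most $g^2Nn_c=Q/g$. Halt the run just before this number would exceed $Q$. By Markov's inequality, this changes the run with probability at most $1/g$. Each pad function and each $J$ is now evaluated at no more than $Q$ points. We may thus treat the pads, and $J$ for $c\ne c^*$, as fully independent.

Fix $\lambda$. Condition on all randomness except $\mathrm{pw}_{\lambda+1}$ and the pads and $J$ of leaf $\lambda$. Call a live prize query *proper* if it has the right password, the true coins and an accepted $m$. Consider a history in which $\mathrm{pw}_{\lambda+1}$ has not been guessed, and in which the sequence of every proper query has a prefix not yet submitted in a live pad query.

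For each proper query, take the shortest such prefix. None of these prefixes strictly extends another, so each proper query contains exactly one of them. Add any $\delta\in\{0,1\}^\kappa$ to $\mathrm{pw}_{\lambda+1}$ and to the pads of these prefixes. All pad answers and proper prize answers stay the same. The answers with $c\ne c^*$ can be restored by shifting $J$.

This map preserves the distribution of the secrets. Hence, given such a history, $\mathrm{pw}_{\lambda+1}$ is uniform over the values not yet guessed. The next live guess succeeds with probability at most $1/(2^\kappa-Q)$. A union bound over guesses and leaves gives $NQ/(2^\kappa-Q)\le1/g$.

Outside this event, $T_{\lambda+1}$ is preceded by a proper query all of whose prefixes have been submitted. That query contains $\mathrm{pw}_\lambda$, so $T_\lambda<T_{\lambda+1}$. □

*Proof of Proposition 2.* Fix a token or pad oracle of round $n$. Summed over all leaves, its expected number of live queries is at most $\eta K=g^2N\cdot\text{quota}$.

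Let $\lambda_k$ be the least leaf with $T_{\lambda_k+1}\ge k$, if there is one. It is determined by the secrets and the episodes before $k$. Suppose $T_1\le T_2\le\cdots$, which has probability $1-o(1)$ by Proposition 1. A late query at $\lambda$ in episode $k$ then forces $\lambda(n)\le\lambda_k\le\lambda$. So $\lambda$ and $\lambda_k$ have the same ancestor at depth $n$.

A port at depth $n-1$ selects such a leaf with probability at most $g^{-3}$. The expected number of live queries that do so is therefore at most $\eta K/g^3=N\cdot\text{quota}/g$.

By Markov's inequality and a union bound over oracles, (5) fails for a uniformly random leaf with probability $O(E/\sqrt g)+o(1)$. Some fixed leaf does at least as well. □

### E.3. Auxiliary Lemmas

**Lemma 3** (Johnson bound). *Suppose $n$ subsets of a set of size at most $U$ each have at least $a>0$ elements, and any two share at most $a^2/(2U)$ elements. Then $n\le2U/a$.*

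*Proof.* Trim each set to size $a'=\lceil a\rceil$. Cauchy–Schwarz applied to the multiplicities of the elements gives $(na')^2/U\le na'+n^2a'^2/(2U)$. □

**Lemma 4.** *The vectors $b_{t,j}$ can be chosen so that the following holds. If $y$ and $y'$ first differ at $t_0$, then for every $n\le C_0-t_0$, at most $n/g^{16}$ positions $t\in(t_0,t_0+n]$ have $W_t(y)=W_t(y')$.*

*Proof.* Choose the vectors independently and uniformly. Given $t_0$ and $n$, there are at most $3^n$ relevant differences $y-y'$. For each, the equalities at different positions are independent, with probability $|\mathbb F|^{-g^{16}}$. So more than $n/g^{16}$ of them hold with probability at most $2^n|\mathbb F|^{-n}$. Finally, $C_0\sum_{n\ge1}(6/|\mathbb F|)^n<1$. □

**Lemma 5.** *Let $\psi$ be a $D$-wise independent sign function. A decision tree makes at most $n$ queries, and a query $x$ returns a fresh sign of mean $\varepsilon\psi(x)$. For each transcript $\tau$, let $f(\tau,\psi)$ be a polynomial of degree at most 2 in the values of $\psi$, lying in $[0,1]$ for all sign functions. If $D-2\ge6n\varepsilon^2$, then replacing $\psi$ by a fully independent function changes $\mathbb Ef$ by at most $2^{2-D/2}$.*

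*Proof.* Pad the tree to exactly $n$ queries. Relative to uniform answers $Y_k$, the transcript has density $\prod_k(1+\varepsilon Y_k\psi(x_k))$. Expand the product. For a fixed transcript, the terms of order at most $D-2$, multiplied by $f$, have the same expectation under both laws of $\psi$.

For fixed $\psi$ and uniform answers, the variables $Y_k\psi(x_k)$ are independent uniform signs. So the sum of the remaining terms has second moment
$$\sum_{j>D-2}\binom nj\varepsilon^{2j}\le\sum_{j>D-2}(en\varepsilon^2/j)^j\le2^{2-D}.$$
Apply Cauchy–Schwarz under each law of $\psi$. □

### E.4. Proof of Proposition 3

Fix the leaf. Halt the run just before any query that would violate the first bound in (5). This does not affect the event in the proposition. Lemma 5 now applies to each token oracle, with $n\varepsilon^2=g^{15}$ and $D=g^{16}$.

Call a message sequence *posted* if it occurs in an early pad query. At most $g^3\kappa$ sequences of each length are posted.

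**Candidates.** For $i\in[E]$ and $u\in\mathcal U$, let $\mathcal W_{i,u}$ be the set of pairs $(t,a(u))$ over the early queries $(t,a)$ to token oracle $i$. Define the list
$$\mathcal L_{i,u}=\{\text{rows }z:\ (t,\mathrm{RS}(z)_t)\in\mathcal W_{i,u}\text{ for at least }\alpha C_i\text{ positions }t\}.$$
We have $|\mathcal W_{i,u}|\le g^3C_i$, and distinct codewords agree in fewer than $C_i/g^{12}$ positions. Lemma 3 gives $|\mathcal L_{i,u}|\le2g^7$.

A *candidate of level $i-1$* is a curve with $z(u)\in\mathcal L_{i,u}$ for at least $\alpha|\mathcal U|$ values of $u$. Distinct curves agree at fewer than $\rho$ points. Applying Lemma 3 to the at most $2g^7|\mathcal U|$ pairs $(u,z)$ with $z\in\mathcal L_{i,u}$ shows that there are at most $4g^{11}$ candidates.

The candidates of level $E$ are the last messages of posted full sequences. Thus every level $i$ has at most $4g^{11}$ candidates, determined before $S_{2i+1}$. A candidate is a record if its entries are bits.

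**Lemma 6.** *With probability $1-o(1)$, no candidate of level 0 is a valid record, and the following implication holds. If (5) holds and $T_\lambda\le T_{\lambda+1}$, then every candidate record of level $i\ge1$ with score at least $\varepsilon_iC_i/2$ has $(t,w_t)\in\mathcal W_{i,u_i}$ for at least $\alpha C_i$ positions.*

*Proof.* Fix $i$ and write $C,\varepsilon,\chi$ for $C_i,\varepsilon_i,\chi_i$. Condition on all randomness except the key of $\chi$ and the noise in the live answers of token oracle $i$. In particular, the leaf selections and liveness variables are drawn in advance for every episode and port.

Before $S_{2i+1}$, the run is a decision tree making at most $g^3C$ noisy queries to $\chi$. For $i\ge1$, we remove the mask and regard $(t,a)$ as a query to $(t,a(u_i))$.

Let $\bar\chi$ be the posterior mean of $\chi$, computed as if $\chi$ were fully independent. Let $\delta_k$ be the change that answer $Y_k$ causes in the queried entry of $\bar\chi$. If that entry was $\beta$, then
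$$\delta_k=\frac{\varepsilon Y_k(1-\beta^2)}{1+\varepsilon\beta Y_k},\qquad|\delta_k|\le2\varepsilon .$$

For fully independent $\chi$, the posterior is a product law. So for each candidate record, $\sum_ty_t(\chi-\bar\chi)(t,w_t)$ has conditional second moment at most $C$. Sum these squares over the candidate records, divide by $16g^{11}C^2$, and apply Lemma 5. In the actual run, the sum of squares has expectation at most $5g^{11}C$. Since $\varepsilon^2C=g^{12}$, Markov's inequality shows that, with probability $1-O(1/g)$, every candidate record with score at least $\varepsilon C/2$ satisfies
$$\sum_ty_t\,\bar\chi(t,w_t)\ge\varepsilon C/4.\tag{6}$$

A *rule* chooses $\sigma_k\in\{0,\pm1\}$ from the answers before $Y_k$. For fully independent $\chi$, the $\delta_k$ are martingale differences, and Azuma's inequality bounds $\Pr[\sum_k\sigma_k\delta_k>\varepsilon C/8]$ by $\exp(-C/(512g^3))$. By a union bound and Lemma 5, for any fixed family of $\exp(o(C/g^3))$ rules, with probability $1-o(1)$,
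$$\sum_k\sigma_k\delta_k\le\varepsilon C/8\quad\text{for every rule in the family}.\tag{7}$$

**Part 1: $i\ge1$.** A rule can *track* a pair $(t,w)$ by naming a sign and the index of the first query to that pair. It uses that sign on this query and on all its repetitions. There are $\exp(O(\alpha C\log K))$ rules that track at most $\alpha C$ pairs and use 0 elsewhere, so (7) applies to them.

Suppose a record has fewer than $\alpha C$ pairs in $\mathcal W_{i,u_i}$. By (7), these pairs contribute at most $\varepsilon C/8$ to (6). Its other pairs received only late queries, since $S_{2i+1}\le T_\lambda\le T_{\lambda+1}$. By (5), they contribute at most $2\varepsilon C/\sqrt g$. So (6) fails for this record.

**Part 2: $i=0$.** We construct a small family of rules with the following property. For every transcript and every $y\in\{\pm1\}^C$, some rule uses $y_t$ on each query to $(t,W_t(y))$ and 0 on all other queries. For this rule, $\sum_k\sigma_k\delta_k=\sum_ty_t\bar\chi(t,W_t(y))$. Then (7) shows that no legal record satisfies (6).

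*Pieces.* Under our conditioning, the start of a deployment determines the list of live queries to this oracle that it would make if never interrupted. Cut that list into pieces of lengths $1,2,4,\dots$. A piece is *opened* when its first query is made. By (4), $O(\alpha C\log K)$ pieces are opened. Their total length is at most twice the number of queries made, hence at most $2g^3C$.

Let $\mathcal W_j$ be the set of pairs in the first $j$ opened pieces, keeping only the first $g^7$ distinct labels at each position. It is known before the first answer of piece $j$. Call a position *crowded* if a label is ever dropped there. At most $2\alpha C$ positions are crowded.

*Dense prefixes.* Position $t$ is a *$j$-hit* of $y$ if $(t,W_t(y))\in\mathcal W_j$. A prefix $y_{\le\tau}$ is *$j$-dense* if every window $(\tau-n,\tau]$ with $n\le\tau$ contains at least $\alpha n$ $j$-hits. We claim that there are $\exp(O(\log^2K))$ such prefixes.

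Fix $\tau$, a power of two $n\le\tau$, and the first $\max(\tau-2n,0)$ signs. Take two dense prefixes that extend these signs and differ within the first $\tau-n$ positions. By Lemma 4, they share at most $2n/g^{16}$ labels in $(\tau-n,\tau]$. That window contains at most $g^7n$ pairs of $\mathcal W_j$, so Lemma 3 leaves at most $2g^{11}$ choices for the first $\tau-n$ signs. Letting $n$ decrease through the powers of two, and then choosing the last sign, proves the claim.

*Exceptional positions.* Fix $y$, and let $\Gamma_j(t)$ count its $j$-hits in $[t]$. Let $\tau_j$ be the largest maximizer of $\Gamma_j(t)-\alpha t$ over $0\le t\le C$. Then $y_{\le\tau_j}$ is $j$-dense. Since $\Gamma_{j+1}-\Gamma_j$ is nondecreasing in $t$, we have $\tau_j\le\tau_{j+1}$. Put $\tau_0=0$, and put $\tau_{j+1}=C$ for the last piece $j$.

Call $t\in(\tau_j,\tau_{j+1}]$ *exceptional* if it is crowded or is a $j$-hit. By the maximality of $\tau_j$,
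$$\Gamma_j(\tau_{j+1})-\Gamma_j(\tau_j)\le\alpha(\tau_{j+1}-\tau_j).$$
Summing over $j$ shows that at most $3\alpha C$ positions are exceptional. If $t$ is not exceptional, then every query to $(t,W_t(y))$ lies in a piece $j$ with $t\le\tau_j$.

*The rules.* A rule tracks up to $3\alpha C$ pairs, and names one $j$-dense prefix for each piece $j$ by its lexicographic rank. On an untracked query $(t,w)$ in piece $j$, it uses $y_t$ if the named prefix $y_{\le\tau}$ has $t\le\tau$ and $W_t(y)=w$. Otherwise it uses 0.

Tracking the queried pairs of $y$ at exceptional positions, and naming the prefixes $y_{\le\tau_j}$, gives the required rule. The family has size $\exp(O(\alpha C\log^3K))=\exp(o(C/g^3))$, so (7) applies. □

The next lemma passes from one level to the previous one.

**Lemma 7.** *With probability $1-o(1)$, the following holds for all $i\in[E]$. Suppose all prefixes of $(m_1,\dots,m_i)$ are posted, $m_i$ satisfies (2), and some $z'\in\mathcal L_{i,u_i}$ satisfies (3). Then some candidate of level $i-1$ is a valid record for the messages $m_1,\dots,m_{i-1}$.*

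*Proof.* Fix $i$. The elements $\xi,\zeta$ of coin $2i-1$ are independent of the earlier coins and the run before $S_{2i-1}$. These determine the lists $\mathcal L_{i,u}$, the candidates of level $i-1$, and the posted sequences of length $i-1$.

*The choice of $\zeta$.* If a candidate is not a legal record for a given posted sequence, then its value under $\varphi^{\rm leg}$ is a nonzero polynomial in $\zeta$ of degree at most $K$. It vanishes with probability at most $K^{-2}$. By a union bound, we may assume that $\varphi^{\rm leg}$ vanishes on a candidate only if that candidate is a legal record.

*The choice of $\xi$.* There are at most $K$ pairs $(u,z)$ with $z\in\mathcal L_{i,u}$. Consider all differences of two rows with the same $u$, and all divided differences of $\rho+1$ pairs with distinct $u$. These are at most $2K^{\rho+1}$ rows. The fingerprint of a nonzero row vanishes with probability at most $K^{-2(\rho+1)}$. So we may assume that it vanishes on none of the nonzero ones.

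For a polynomial $p$ of degree less than $\rho$, let
$$\mathcal Y(p)=\{(u,z):\ z\in\mathcal L_{i,u},\ \mathrm{fp}(z)=p(u)\}.$$
This set has at most one pair for each $u$. The divided difference of any $\rho+1$ of its pairs has zero fingerprint, and hence is zero. Therefore, if $|\mathcal Y(p)|\ge\alpha|\mathcal U|$, all of $\mathcal Y(p)$ lies on a single curve $z_p$, and $z_p$ is a candidate.

*The choice of $u_i$.* Assign a set of bad points to each posted sequence of length $i$.

- If $|\mathcal Y(p)|<\alpha|\mathcal U|$, the bad points are the $u$ that occur in $\mathcal Y(p)$.
- Otherwise, if some $q^\bullet(X)-\varphi^\bullet[X](z_p(X))$ is a nonzero polynomial, the bad points are the roots of one such polynomial.
- In all other cases, or if the condition on $\xi$ fails, there are no bad points.

By (1), each sequence has at most $\alpha|\mathcal U|$ bad points. The bad points depend only on the run before $S_{2i}$ and coins $1,\dots,2i-1$.

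Condition on all randomness except $u_i$, the key of $\mu_i$, and the noise of token oracle $i$. For every value of $u_i$, the function $(t,a)\mapsto\chi_i(t,a(u_i))\mu_i(t,a)$ is $g^{16}$-wise independent. By Lemma 5, the law of the run before $S_{2i}$ is within total variation $2^{2-g^{16}/2}$ of a law that does not depend on $u_i$. Hence $u_i$ is bad for some posted sequence with probability at most $g^3\kappa\alpha+o(1)=o(1)$.

Suppose $u_i$ is not bad and the hypotheses of the lemma hold. Since $(u_i,z')\in\mathcal Y(p)$, the curve $z_p$ exists and $z'=z_p(u_i)$. By (3), $u_i$ is a root of both polynomials $q^\bullet(X)-\varphi^\bullet[X](z_p(X))$, so both are zero. By (1) and (2), $\varphi^{\rm leg}$ vanishes on $z_p$, which is therefore a legal record. The second check in (2) and $|\mathbb F|>2C_{i-1}$ show that its score is at least $\varepsilon_{i-1}C_{i-1}/2$. □

*Proof of Proposition 3.* Assume the conclusions of Lemmas 6 and 7, and suppose the event in the proposition occurs. Then $m_{E+1}$ is a valid candidate of level $E$.

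A valid candidate of level $i\ge1$ has labels $\mathrm{RS}(z')$ for a row $z'$ satisfying (3). Lemma 6 gives $z'\in\mathcal L_{i,u_i}$, and Lemma 7 then gives a valid candidate of level $i-1$. By induction there is a valid candidate of level 0, which contradicts Lemma 6. □

## F. Proof of Theorem 1

Parts (a) and (b) are Lemmas 1 and 2.

For (c), modify the agent so that it keeps following its current list whenever another switch would exceed $K^{1-\gamma}$. The two agents coincide on the event that the original one has $N_{\rm switch}\le K^{1-\gamma}$. It suffices to show that the modified agent has large regret with probability $1-o(1)$ for uniform $\theta$.

First consider the null environment, and take the leaf $\lambda$ of Proposition 2. Suppose that the conclusions of Propositions 1 and 2 hold and $T_{N+1}<\infty$. Then $T_\lambda<T_{\lambda+1}<\infty$, and an accepted sequence has all its prefixes submitted in live pad queries before $T_{\lambda+1}$. Since $\kappa<\sqrt g$, (5) allows no late pad query, so all these queries are early. By Proposition 3,
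$$\Pr[T_{N+1}<\infty]=o(1).$$

Let $n^*=\lceil K/g^3\rceil$. The probability that the good arm is pulled $n^*$ times with no pull declared live is at most $(1-g^4/K)^{n^*}\le e^{-g}$. So in the null environment, it is pulled $n^*$ times with probability $o(1)$.

Stop the run at the $n^*$-th pull of the good arm. The true and null environments differ only on these pulls, and each pull contributes at most $\Delta^2$ to the Kullback–Leibler divergence. The divergence between the stopped runs is thus at most $n^*\Delta^2=O(1/g)$. By Pinsker's inequality, in the true environment the good arm is also pulled fewer than $n^*$ times with probability $1-o(1)$. On that event,
$$\mathrm{Regret}(K)\ge\frac\Delta2(K-n^*)\ge\frac{g\sqrt K}4 .$$

Since $3I(E+c_0)=O(1/\gamma^2)$, the right side is at least $K^{1/2+c\gamma^2}$ for an absolute $c>0$ and all large $K$. Averaging over $\theta$ gives a member of the family on which the event in (c) has probability at least $9/10$. □
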